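\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A necessary maximum principle for mean-field SPDEs with jumps, discontinuous drift and non-vanishing scalar noise}
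\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider partial information control of parabolic mean-field SPDEs in any space dimension, driven by one scalar Brownian motion and a Poisson random measure. Dumitrescu, {\O}ksendal and Sulem obtained a necessary maximum principle for such equations with continuously differentiable coefficients. We allow the drift and the profit rate to contain additional bounded deterministic terms with only some positive order $\alpha$ of $L^1$ smoothness in the state, for instance step functions. When such terms are present, we assume that the diffusion coefficient is deterministic and lies between two positive constants, that the jump coefficient has a state-independent bound with activity index less than $1+\alpha$, and that the unbounded part of the drift is deterministic. We also assume that either the information is delayed, or the value of the control does not enter the irregular terms, the diffusion coefficient or the unbounded part of the drift. We prove that the state equation and a singular adjoint equation are uniquely solvable, that the performance functional is G\^ateaux differentiable, and that the maximum principle holds. The result is applied to harvesting under a closure threshold.
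\end{abstract}

\section{Introduction}

\subsection{A motivating example}

A fishery is often closed wherever the stock falls below a prescribed level. Let $Y(t,x)$ be the density of fish in a lake $D$, measured from a reference level, and let $u(t,x)\in[0,u_{\max}]$ be the fishing effort. If fish may be taken only where $Y>y_*$, a natural model is
\begin{equation}\label{harvest}
\begin{split}
dY={}&\Big[\tfrac12\Delta Y+\mathsf b(t,x)\E[Y]-u\one_{\{Y>y_*\}}\Big]dt\\
&+\sigma(t,x,Y)\,dW_t+\int_{\R^*}\theta(t,x,Y,e)\tilde N(dt,de).
\end{split}
\end{equation}
Here $W$ is a scalar Brownian motion and $\tilde N$ is a compensated Poisson random measure. The manager receives information with a delay $\delta>0$ and wishes to maximize
\begin{equation}\label{harvestJ}
J(u)=\E\Big[\int_0^T\!\!\int_D\Big(\mathsf c(t,x)u\one_{\{Y>y_*\}}-\tfrac12u^2\Big)dx\,dt+\int_D\mathsf g(x)Y(T,x)\,dx\Big].
\end{equation}

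Without the indicators, this is a problem of the kind studied by Dumitrescu, {\O}ksendal and Sulem \cite{DOS}. They allow general mean-field operators on the state and on the control, and show that a control is a critical point of $J$ exactly when the conditional gradient of the Hamiltonian vanishes. Their coefficients are continuously differentiable in the state. Differentiability is also assumed in the maximum principles for mean-field SPDEs in \cite{TMW,SS}. With the indicators, the formal adjoint equation contains a Dirac mass evaluated at $Y$. Even the well-posedness of \eqref{harvest} needs a proof, since one Brownian motion has to regularize infinitely many degrees of freedom.

The closest maximum principles with discontinuous drift that we know concern scalar SDEs. Menoukeu-Pamen and Tangpi \cite{MT} treat a bounded measurable drift with additive Brownian noise; see also \cite{BLKM}. Kameh, Bogso, Menoukeu Pamen and Shu \cite{KBMS} treat a piecewise Lipschitz drift with additive Brownian noise and additive jumps of finite activity, and leave state-dependent diffusion coefficients open. These works use an explicit exponential formula for the first variation, which is not available for an SPDE. Well-posedness of SPDEs with irregular drift is known for infinite-dimensional noise \cite{GP,DHL,ABGS}. Regularization of a heat equation by a very irregular path that is constant in space appears in \cite{CH}.

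We go beyond \cite{DOS} in three respects:
(i) the necessary maximum principle is proved for drifts and profit rates that may be discontinuous or nowhere differentiable in the state;
(ii) the state equation is shown to have a unique solution for every square integrable control adapted to the available information;
(iii) the adjoint processes are characterized as the unique solution of a mean-field backward SPDE with a distributional coefficient.
General mean-field operators, partial information, state-dependent noise and controlled jumps of infinite activity are all allowed.

The irregular terms must satisfy Assumption \ref{A2}. Its main requirements are some positive fractional smoothness, bounded noise coefficients with $\sigma$ bounded away from zero, a bound on the activity of small jumps, and either delayed information or a restriction on where the control enters. This assumption is void when there are no irregular terms. Remark \ref{sharp} shows that neither the lower bound on $\sigma$ nor the condition on the information can simply be deleted. We do not reach merely measurable drifts, nor irregular drifts combined with noise proportional to $Y$. We also do not extend the sufficient principle of \cite{DOS}, whose concavity hypothesis forces the Hamiltonian to be continuous in the state.

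The method is to measure the regularity of a random field by how well its value at time $t$ can be predicted from time $t-h$. The heat equation gains regularity in this scale, while multiplication by the distributional derivative of the drift loses a smaller amount. The underlying density estimate uses the freezing of coefficients of Fournier and Printems \cite{FP}, developed in \cite{DR,Rom}; see \cite{BK} for H\"older densities with bounded adapted drift. Our dyadic telescoping of conditional expectations is related to stochastic sewing \cite{Le}. The treatment of a singular potential as a bounded form is borrowed from the theory of Schr\"odinger operators.

Section 2 contains the maximum principle and its application to \eqref{harvest}--\eqref{harvestJ}. Sections 3 and 4 treat the forward and backward equations. The estimates on conditional densities are proved in the Appendix.

\section{A maximum principle for partial information control of mean-field SPDEs with irregular coefficients}

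\subsection{Framework and formulation of the problem}

Let $W$ be a scalar Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times\R^*$ with $\sigma$-finite intensity $dt\,\nu(de)$. Let $(\cF_t)$ be their augmented filtration, $\cF=\cF_T$, and $\E_t=\E[\,\cdot\,|\cF_t]$. For a predictable process $k=(k^1,k^2)$ with values in $\R\times L^2(\nu)$ we abbreviate
\[
\int k\,dM=\int k^1\,dW+\iint k^2(e)\,\tilde N(dt,de).
\]
The information of the controller is a filtration $\cE_t\subseteq\cF_t$. Let $D\subset\R^d$ be a bounded Lipschitz domain, and put $\dd(x)=\operatorname{dist}(x,\partial D)$. We use the following spaces.
\begin{itemize}
\item $\HH$ is the space of predictable fields in $L^2(\Omega\times[0,T]\times D)$, with the pairing $\langle\xi,\eta\rangle=\E\int_0^T\int_D\xi\eta\,dx\,dt$.
\item $\KK$ is the corresponding space of fields with values in $\R\times L^2(\nu)$.
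\item $\HH_\cE\subseteq\HH$ consists of the $(\cE_t)$-predictable fields. Its elements are the \emph{controls}.
\end{itemize}
Conditional expectations of fields given $\cF_t$ or $\cE_t$ are understood as the orthogonal projections onto $\HH$ or $\HH_\cE$. The scalar product of $L^2(D)$ is written $(\cdot,\cdot)_D$.

Let $L=\operatorname{div}(A(x)\nabla)$ with Dirichlet conditions, where the matrix $A\in C_b^2(\R^d)$ is symmetric and uniformly elliptic. Its semigroup $S_t$ is the transition semigroup of a diffusion killed on leaving $D$. It is self-adjoint, has a nonnegative kernel bounded by $Ct^{-d/2}$, and satisfies $S_t1\le1$. Moreover, for some $c_0>0$,
\begin{align}
S_t1(x)&\ge\tfrac12 &&\text{if } t\le c_0\dd(x)^2,\label{S2}\\
\|\dd^{-2\mu}S_t\|_{L^2(D)\to L^2(D)}&\le Ct^{-\mu}&&\text{if }0\le\mu\le\tfrac12.\label{S3}
\end{align}
Indeed, \eqref{S2} follows from Doob's inequality for the diffusion. For $\mu=1/2$, \eqref{S3} follows from $\|\nabla S_t\|\le Ct^{-1/2}$ and Hardy's inequality $\|\phi/\dd\|_{L^2}\le C\|\nabla\phi\|_{L^2}$ on $H^1_0(D)$. H\"older's inequality gives the other values of $\mu$.

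Given mean-field operators $\bF,\bG:L^2(P)\to\R$, we write $z=(\bar y,u,\bar u)\in\R^3$ and $\Sigma=(\sigma,\theta)$. The state equation is
\begin{equation}\label{state}
\begin{gathered}
dY=[LY+b(t,x,Y,z)]\,dt+\Sigma(t,x,Y,z)\,dM_t,\\
z(t,x)=\big(\bF(Y(t,x)),\,u(t,x),\,\bG(u(t,x))\big).
\end{gathered}
\end{equation}
We usually suppress the arguments $(t,x)$. The initial and boundary data are deterministic. They enter through the solution $y^0$ of $\partial_ty^0=\operatorname{div}(A\nabla y^0)$ with these data, and we assume $y^0\in C([0,T];L^2(D))$. For $(h,k)\in\HH\times\KK$ put
\[
\cS(h,k)(t)=\int_0^tS_{t-r}h(r)\,dr+\int_0^tS_{t-r}k(r)\,dM_r,\qquad \cS_T(h,k)=\cS(h,k)(T).
\]
This is the usual variational solution of $d\xi=(L\xi+h)dt+k\,dM$ with zero data. It has c\`adl\`ag paths in $L^2(D)$, and in $\HH$ it is represented by its left limits. A \emph{solution} of \eqref{state} is a field $Y\in\HH$ such that
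\[
Y=y^0+\cS\big(b(Y,z),\Sigma(Y,z)\big).
\]
The functional to be maximized is
\[
J(u)=\E\Big[\int_0^T\!\!\int_Df(t,x,Y,z)\,dx\,dt+\int_Dg\big(x,Y(T,x),\bF(Y(T,x))\big)dx\Big].
\]

We split $b=b_0+b_1$ and $f=f_0+f_1$ into a smooth and an irregular part. Fix a constant $K\ge1$.

\begin{assumption}\label{A1}
The coefficients $b_0,f_0,\Sigma$ are jointly measurable, predictable in $(\omega,t)$, and square integrable on $\Omega\times[0,T]\times D$ at $(y,z)=0$. They are $C^1$ in $(y,z)$ with derivatives bounded by $K$, where $\Sigma$ takes values in $\R\times L^2(\nu)$. The Borel function $g$ is $C^1$ in $(y,\bar y)$ with derivatives bounded by $K$, and $g(\cdot,0,0)\in L^1(D)$. The operators $\bF,\bG$ are continuously Fr\'echet differentiable, with gradients bounded by $K$ in $L^2(P)$.
\end{assumption}

For $\varphi:\R\to\R$ and $0<\alpha\le1$ define
\[
[\varphi]_\alpha=\sup_{0<|h|\le1}|h|^{-\alpha}\int_\R|\varphi(y+h)-\varphi(y)|\,dy.
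\]
This is finite with $\alpha=1$ for every function of bounded variation on $\R$. It is also finite for every compactly supported $\alpha$-H\"older function.

\begin{assumption}\label{A2}
Either $b_1=f_1=0$, or the following hold for some $\alpha\in(0,1]$, $\rho\in[1,1+\alpha)$ and $\delta>0$.
\begin{itemize}
\item[(a)] Each $\varphi\in\{b_1,f_1\}$ is a deterministic Borel function, is $C^1$ in $z$, and satisfies
$|\varphi|+|\nabla_z\varphi|+[\varphi(t,x,\cdot,z)]_\alpha\le K$.
\item[(b)] The function $\sigma$ is deterministic and $1/K\le\sigma\le K$. Also $|\theta(t,x,y,z,e)|\le\kappa(e)$, where $\int(\kappa^\rho+\kappa^2)\,d\nu\le K$.
\item[(c)] We have $|b_0-\bar b|\le K$ for a deterministic Borel function $\bar b(t,x,y,z)$ that is $K$-Lipschitz in $y$.
\item[(d)] Either $\cE_t\subseteq\cF_{(t-\delta)^+}$ for all $t$, or $b_1,f_1,\sigma,\bar b$ do not depend on the variable $u$.
\end{itemize}
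\end{assumption}

With delayed information the control may enter every coefficient. With arbitrary information it may enter $\theta$, $f_0$ and $b_0-\bar b$ directly, and every coefficient through $\bG(u)$. Below, $C$ and $c$ denote positive constants that depend only on the data and may change from line to line.

\subsection{The Hamiltonian and the adjoint equation}

We first construct spaces in which $\partial_yb_1$ and $\partial_yf_1$ can be evaluated along the state. By martingale representation, every $\xi\in\HH$ can be written uniquely as
\[
\xi(t,x)=\E\xi(t,x)+\int_0^t\xi_s(t,x)\,dM_s.
\]
We call $\xi_s(t,x)$ the \emph{kernel} of $\xi$. Every square integrable pair of a mean and a predictable kernel occurs in this way. For $\mu\in(0,1/2)$ and $\lambda\ge1$ put $w(h,x)=h^{-\mu}+\dd(x)^{-2\mu}$ and
\begin{equation}\label{norm}
\|\xi\|_\pm^2=\int_0^T\!\!\int_De^{-2\lambda t}\Big[w(t,x)^{\pm2}|\E\xi(t,x)|^2+\E\!\int_0^t\!w(t-s,x)^{\pm2}|\xi_s(t,x)|^2ds\Big]dx\,dt.
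\end{equation}
Let $\HH_+=\{\xi\in\HH:\|\xi\|_+<\infty\}$, and let $\HH_-$ be the completion of $\HH$ for $\|\cdot\|_-$. These are weighted $L^2$ spaces of means and kernels, so they are dual to each other under $\langle\cdot,\cdot\rangle$. We also insert the factor $e^{-2\lambda t}$ in the norms of $\HH$ and $\KK$, but not in the pairing. The embeddings $\HH_+\subset\HH\subset\HH_-$ then have constants independent of $\lambda$.

\begin{lemma}\label{smooth}
The map $\cS$ extends to an operator $\HH_-\times\KK\to\HH_+$ of norm at most $C\lambda^{\mu-1/2}$. The map $\cS_T$ extends to a bounded operator $\HH_-\times\KK\to L^2(\Omega\times D)$.
\end{lemma}

\begin{proof}
By the stochastic Fubini theorem, the kernel of $\cS(h,k)(t)$ is
\[
\int_s^tS_{t-r}h_s(r)\,dr+S_{t-s}k(s).
\]
Its mean is $\int_0^tS_{t-r}\E h(r)\,dr$, which is estimated like the first term with $s=0$. By \eqref{S3}, $\|w(r)S_t\|\le C(r^{-\mu}+t^{-\mu})$ on $L^2(D)$. Writing $S_{t-r}=S_{(t-r)/2}^2$ and using self-adjointness, we get for $s<r<t$
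\[
\|w(t-s)S_{t-r}w(r-s)\|\le C(t-r)^{-2\mu}+C(t-r)^{-\mu}(r-s)^{-\mu}.
\]
Multiply the two terms by $e^{-\lambda(t-r)}$ and regard them as integral operators on $L^2(s,T)$. The first has norm at most $C\lambda^{2\mu-1}$, by Young's inequality. The second has Hilbert--Schmidt norm at most $C\lambda^{\mu-1/2}$. In addition,
\[
\int_s^Te^{-2\lambda(t-s)}\|w(t-s)S_{t-s}\|^2dt\le C\lambda^{2\mu-1}.
\]
Integration in $(\omega,s)$ gives the first assertion. The second follows from the Cauchy--Schwarz inequality, because $\int_s^T\|S_{T-r}w(r-s)\|^2dr\le C$.
\end{proof}

For a function $\psi$ on $\R$ write $\psi_\eps(y)=\eps^{-1}\psi(y/\eps)$, and let $\eps_n=2^{-n}$. Fix a real even Schwartz function $\chi$ whose Fourier transform has compact support and equals $1$ on $[-1,1]$. Put $\varphi^n=\varphi*\chi_{\eps_n}$ for $n\ge0$, with convolution in $y$, and $\varphi^\infty=\varphi$. Let $b^n=b_0+b_1^n$.

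By a \emph{state} we mean a solution of \eqref{state}, for some control, with drift $b^n$ for some $n\le\infty$. By a \emph{parameter field} we mean a triple $z=(\bar y,u,\bar u)$ in which $u\in\HH_\cE$ and $\bar y,\bar u$ are deterministic measurable functions of $(t,x)$. The following estimate is the main tool of the paper. It is proved in the Appendix.

\begin{proposition}\label{key}
Under Assumptions \ref{A1} and \ref{A2} there are $\mu\in(1/4,1/2)$, $\varsigma>0$ and $C$, independent of $\lambda$, with the following properties. Let $X$ be a convex combination of two states, $z$ a parameter field and $\varphi\in\{b_1,f_1\}$. Put $V^n=\partial_y\varphi^n(X,z)$.
\begin{itemize}
\item[(i)] The operators of multiplication by $V^n$ converge in the norm of $\mathcal L(\HH_+,\HH_-)$, and the fields $V^n$ converge in $\HH_-$. Denoting either limit by $\partial_y\varphi(X,z)$, we have in the respective norms
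\[
\|V^n\|\le C,\qquad\|V^n-\partial_y\varphi(X,z)\|\le C2^{-n\varsigma}.
\]
\item[(ii)] We have $\|\varphi^n(X,z)-\varphi(X,z)\|_\HH\le C2^{-n\varsigma}$. This also holds if $X$ is a limit in $\HH$ of states.
\end{itemize}
\end{proposition}

We fix this $\mu$. We always regard $\partial_yb_1$ as an operator and $\partial_yf_1$ as an element of $\HH_-$. The operator $\partial_yb_1$ is symmetric, since it is a limit of multiplication operators.

Proposition \ref{key} yields a mean value formula. Let $Y,Y'$ be states with controls $u,u'$, and let $z,z'$ be the associated fields in \eqref{state}. By Lemma \ref{smooth}, $Y'-Y\in\HH_+$. For a coefficient $\Phi$ put
\begin{gather*}
\Phi^\sharp_y=\int_0^1\partial_y\Phi\big(Y+\vartheta(Y'-Y),z'\big)d\vartheta,\\
(\Phi^\sharp_{\bar y},\Phi^\sharp_u,\Phi^\sharp_{\bar u})=\int_0^1\nabla_z\Phi\big(Y,z+\vartheta(z'-z)\big)d\vartheta.
\end{gather*}
Let $\bF^\sharp$ and $\bG^\sharp$ be the averages of $\nabla\bF$ and $\nabla\bG$ over the segments from $Y(t,x)$ to $Y'(t,x)$ and from $u(t,x)$ to $u'(t,x)$. For $\varphi\in\{b_1,f_1\}$ we define $\varphi_y^\sharp=\lim_n(\varphi^n)_y^\sharp$. This limit exists and obeys the bounds in Proposition \ref{key}(i), since those bounds are uniform in $\vartheta$. Letting $n\to\infty$ in $\varphi^n(Y',z')-\varphi^n(Y,z')=(\varphi^n)^\sharp_y(Y'-Y)$ gives
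\begin{equation}\label{mvf}
\begin{gathered}
b_1(Y',z')-b_1(Y,z')=(b_1)_y^\sharp(Y'-Y),\\
\langle f_1(Y',z')-f_1(Y,z'),1\rangle=\langle(f_1)^\sharp_y,Y'-Y\rangle.
\end{gathered}
\end{equation}
Therefore, for $\Phi=(b^n,\Sigma)$ and every $n\le\infty$,
\begin{equation}\label{mv}
\Phi(Y',z')-\Phi(Y,z)=\cB^\sharp(Y'-Y)+\cD^\sharp(u'-u),
\end{equation}
where
\[
\cB^\sharp\xi=\Phi_y^\sharp\xi+\Phi^\sharp_{\bar y}\E[\bF^\sharp\xi],\qquad
\cD^\sharp\beta=\Phi_u^\sharp\beta+\Phi^\sharp_{\bar u}\E[\bG^\sharp\beta].
\]
The operators $\cB^\sharp:\HH_+\to\HH_-\times\KK$ and $\cD^\sharp:\HH\to\HH\times\KK$ are bounded uniformly in $n$, $\lambda$, the states and the controls. By Lemma \ref{smooth} we may fix $\lambda$ so large that in all cases
\begin{equation}\label{half}
\|\cS\|\,\|\cB^\sharp\|\le\tfrac12.
\end{equation}
When $(Y',u')=(Y,u)$ and $n=\infty$ we write $\cB,\cD$ for these operators.

As in \cite{DOS}, the Hamiltonian is
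\[
H(t,x,y,z,p,q,\gamma)=f+bp+\sigma q+\int_{\R^*}\theta(e)\gamma(e)\,\nu(de).
\]
We write $\bq=(q,\gamma)$. Along a solution of \eqref{state}, the derivatives of $H$ in $z$ are classical. For $(p,\bq)\in\HH_+\times\KK$, the derivative
\[
\partial_yH=\partial_yf(Y,z)+\partial_yb(Y,z)p+\partial_y\Sigma(Y,z)\cdot\bq
\]
is an element of $\HH_-$. The \emph{adjoint equation} is
\begin{equation}\label{adj}
\begin{aligned}
dp&=-\Big[Lp+\partial_yH+\E[\partial_{\bar y}H]\,\E_t\nabla\bF(Y(t,x))\Big]dt+\bq\,dM_t,\\
p(T,x)&=\zeta(x):=\partial_yg+\E[\partial_{\bar y}g]\,\nabla\bF(Y(T,x)),\qquad p|_{\partial D}=0,
\end{aligned}
\end{equation}
where $g$ is evaluated at $(x,Y(T,x),\bF(Y(T,x)))$. It is understood in the weak sense specified in Section 4. The projection $\E_t$ is needed because, for a general operator, $\nabla\bF(Y(t,x))$ need not be $\cF_t$-measurable.

\subsection{A necessary maximum principle}

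\begin{theorem}[Necessary maximum principle with irregular coefficients]\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $\hat u\in\HH_\cE$. Then \eqref{state} has a unique solution $\hat Y$, and \eqref{adj} has a unique solution $(\hat p,\hat\bq)\in\HH_+\times\KK$. With $H$ evaluated along these processes, put
\[
\nabla\hat H(t,x)=\partial_uH+\E[\partial_{\bar u}H]\,\nabla\bG(\hat u(t,x)).
\]
Then $J$ is G\^ateaux differentiable at $\hat u$, and
\begin{equation}\label{grad}
\frac d{d\eps}J(\hat u+\eps\beta)\Big|_{\eps=0}=\E\int_0^T\!\!\int_D\E[\nabla\hat H\,|\,\cE_t]\,\beta\,dx\,dt,\qquad\beta\in\HH_\cE.
\end{equation}
In particular, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\frac d{d\eps}J(\hat u+\eps\beta)|_{\eps=0}=0$ for every bounded $\beta\in\HH_\cE$;
\item[(ii)] $\E[\nabla\hat H(t,x)\,|\,\cE_t]=0$ for almost every $(\omega,t,x)$.
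\end{itemize}
If $\hat u$ maximizes $J$ among the controls with values in an interval $\mathbf A$, then almost everywhere
\begin{equation}\label{vi}
\E[\nabla\hat H(t,x)\,|\,\cE_t]\,(a-\hat u(t,x))\le0\qquad\text{for all }a\in\mathbf A.
\end{equation}
\end{theorem}

For $b_1=f_1=0$, the equivalence of (i) and (ii) is the necessary maximum principle of \cite{DOS} in the present framework.

\begin{proof}
Existence and uniqueness are Theorems \ref{forward} and \ref{backward}, whose proofs do not use the present theorem. We omit the hats.

\emph{Step 1: the derivative of the state.} Let $Y^\eps,z^\eps$ correspond to $u+\eps\beta$. Let $\cB^\eps,\cD^\eps$ be the operators in \eqref{mv} for $Y'=Y^\eps$ and $n=\infty$. Then
\[
\xi^\eps:=\frac{Y^\eps-Y}\eps=\cS\Xi^\eps,\qquad
\Xi^\eps:=\cB^\eps\xi^\eps+\cD^\eps\beta=(I-\cB^\eps\cS)^{-1}\cD^\eps\beta.
\]
By \eqref{half}, $\Xi^\eps$ is bounded in $\HH_-\times\KK$. Hence $(Y^\eps,z^\eps)\to(Y,z)$ and $Y^\eps(T)\to Y(T)$ in $L^2$. Any sequence $\eps\to0$ has a subsequence along which these convergences hold almost everywhere, and also in $L^2(P)$ for almost every $(t,x)$, respectively almost every $x$.

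Dominated convergence now gives $\cD^\eps\beta\to\cD\beta$ and the strong convergence of every term of $\cB^\eps$ other than $(b_1)_y^\sharp$. No continuity of $\nabla_zb_1$ in $y$ is needed, because the derivatives in $z$ are evaluated at the fixed state $Y$.

For fixed $n<\infty$ and $\varphi\in\{b_1,f_1\}$, the function $\partial_y\varphi^n$ is bounded and continuous in $(y,z)$. Thus $(\varphi^n)^\sharp_y\to\partial_y\varphi^n(Y,z)$ boundedly and in measure. By Proposition \ref{key}(i), replacing $\varphi^n$ by $\varphi$ changes each side by at most $C2^{-n\varsigma}$, uniformly in $\eps$. It follows that $\cB^\eps\to\cB$ strongly and that $(f_1)^\sharp_y\to\partial_yf_1(Y,z)$ in $\HH_-$. With $\Xi=(I-\cB\cS)^{-1}\cD\beta$ we obtain
\[
\Xi^\eps-\Xi=(I-\cB^\eps\cS)^{-1}\big[(\cB^\eps-\cB)\cS\Xi+(\cD^\eps-\cD)\beta\big]\longrightarrow0.
\]
Therefore $\xi^\eps\to\cS\Xi$ in $\HH_+$ and $\xi^\eps(T)\to\cS_T\Xi$ in $L^2(\Omega\times D)$.

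\emph{Step 2: the derivative of $J$.} Put
\begin{equation}\label{ell}
\ell=\partial_yf(Y,z)+\E[\partial_{\bar y}f(Y,z)]\,\E_t\nabla\bF(Y)\in\HH_-.
\end{equation}
Use \eqref{mvf} for the increment of $f_1$ in $y$, and the ordinary mean value formula for all other increments. Step 1 gives
\[
\lim_{\eps\to0}\frac{J(u+\eps\beta)-J(u)}\eps
=\langle\ell,\cS\Xi\rangle+\E(\zeta,\cS_T\Xi)_D+\big\langle\partial_uf\,\beta+\partial_{\bar u}f\,\E[\nabla\bG(u)\beta],1\big\rangle.
\]
By \eqref{dual} below, the first two terms add up to
\[
\langle(p,\bq),(I-\cB\cS)\Xi\rangle=\langle(p,\bq),\cD\beta\rangle.
\]
So the limit equals $\E\iint\big(\partial_uH\,\beta+\partial_{\bar u}H\,\E[\nabla\bG(u)\beta]\big)dx\,dt$, which is \eqref{grad}.

\emph{Step 3: the optimality conditions.} Bounded fields are dense in $\HH_\cE$, so (i) and (ii) are equivalent. For \eqref{vi}, take $\beta=(a-u)\one_\Gamma$ with $a\in\mathbf A$ and $\Gamma\subseteq\Omega\times[0,T]\times D$ an $(\cE_t)$-predictable set. Then $u+\eps\beta$ takes values in $\mathbf A$ for $0\le\eps\le1$, so \eqref{grad} is nonpositive. It remains to vary $\Gamma$ and to let $a$ run through a countable dense subset of $\mathbf A$.
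\end{proof}

\begin{remark}\label{sharp}
Two examples show the role of Assumption \ref{A2}. In both, $y^0=0$, $\theta=0$, and $\varpi(t,x)=\int_0^tS_r1(x)\,dr>0$.

(1) If $\sigma=0$ and $b=\one_{\{y>0\}}$, both $0$ and $\varpi$ solve \eqref{state}. So the lower bound on $\sigma$ cannot be deleted.

(2) Take $\cE_t=\cF_t$, $\sigma=1$, $\bG=\E$, $b=\bar u-\frac12$, $g=0$ and $f=f_1=\one_{\{y>0\}}\sin u$. Every assumption except (d) holds. The field $O(t,x)=\int_0^tS_{t-r}1(x)\,dW_r$ is centered Gaussian with positive variance. For $u=\one_{\{O>0\}}$, the state corresponding to $u+\eps$ is $O+\eps\varpi$. Hence
\begin{align*}
J(u+\eps)-J(u)={}&\E\iint\big(\sin(u+\eps)-\sin u\big)\one_{\{O+\eps\varpi>0\}}\,dx\,dt\\
&-\sin(1)\iint P(0<O\le-\eps\varpi)\,dx\,dt.
\end{align*}
The first term is differentiable at $\eps=0$. The last integral vanishes for $\eps>0$, and by Fatou's lemma it is at least $c|\eps|$ for small $\eps<0$. Thus $J$ is not G\^ateaux differentiable at $u$, and (d) cannot be deleted.
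\end{remark}

\subsection{Application to the harvesting example}

Consider \eqref{harvest}--\eqref{harvestJ} with $\cE_t=\cF_{(t-\delta)^+}$. The Hamiltonian is
\[
H=(\mathsf c-p)u\one_{\{y>y_*\}}-\tfrac12u^2+\mathsf b\bar yp+\sigma q+\int_{\R^*}\theta\gamma\,d\nu.
\]

\begin{theorem}
Let $\mathsf b,\mathsf c,\mathsf g$ be bounded Borel functions. Let $\sigma,\theta$ satisfy Assumptions \ref{A1} and \ref{A2}(b) for some $\rho\in[1,2)$. Then \eqref{harvest} has a unique solution for every control with values in $[0,u_{\max}]$. Every optimal effort satisfies
\[
u(t,x)=\min\Big\{u_{\max},\ \Big(\E\big[(\mathsf c-p)\one_{\{Y>y_*\}}\,\big|\,\cF_{(t-\delta)^+}\big]\Big)^+\Big\}\quad\text{a.e.},
\]
where $(p,q,\gamma)$ is the unique solution in $\HH_+\times\KK$ of
\begin{align*}
dp={}&-\Big[\tfrac12\Delta p+\mathsf b\,\E[p]+\partial_y\sigma\,q+\int_{\R^*}\partial_y\theta\,\gamma\,d\nu+u(\mathsf c-p)\,\boldsymbol\delta(Y-y_*)\Big]dt\\
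&+q\,dW_t+\int_{\R^*}\gamma\,\tilde N(dt,de),\qquad p(T)=\mathsf g,\qquad p|_{\partial D}=0.
\end{align*}
The term with the Dirac mass $\boldsymbol\delta$ is the limit in $\HH_-$ of $u(\mathsf c-p)\chi_{\eps_n}(Y-y_*)$.
\end{theorem}

\begin{proof}
Modify the functions $u$ and $u^2$ outside $[0,u_{\max}]$ so that they are bounded with bounded continuous derivatives. Assumptions \ref{A1} and \ref{A2} then hold with $\alpha=1$, $\bF=\E$ and $b_0=\bar b=\mathsf b\bar y$. We have $\nabla\hat H=(\mathsf c-p)\one_{\{Y>y_*\}}-u$, so \eqref{vi} is the stated projection formula.
\end{proof}

\section{Existence and uniqueness of forward mean-field SPDEs with irregular drift}

\begin{theorem}\label{forward}
Under Assumptions \ref{A1} and \ref{A2}, equation \eqref{state} has a unique solution $Y^u\in\HH$ for every $u\in\HH_\cE$. Moreover, $\|Y^{u'}-Y^u\|_+\le C\|u'-u\|_\HH$.
\end{theorem}

\begin{proof}
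\textbf{I. Existence.} Fix $u$. For $n<\infty$ the map $Y\mapsto(b^n,\Sigma)(Y,z)$, with $z$ as in \eqref{state}, is Lipschitz from $\HH$ to $\HH\times\KK$, uniformly in $\lambda$. Lemma \ref{smooth} and the contraction principle, used with a larger $\lambda$ depending on $n$, give a solution $Y^n$ of the equation with drift $b^n$. We now return to the $\lambda$ of \eqref{half}.

Let $Y'$ be any solution with control $u$ and drift $b^k$, where $n\le k\le\infty$. By \eqref{mv},
\[
Y'-Y^n=\cS\cB^\sharp(Y'-Y^n)+\cS\big((b_1^k-b_1^n)(Y',z'),0\big).
\]
Since $Y'-Y^n\in\HH_+$, inequality \eqref{half} and Proposition \ref{key}(ii) give
\begin{equation}\label{cauchy}
\|Y'-Y^n\|_+\le C2^{-n\varsigma}.
\end{equation}
Taking $Y'=Y^k$ shows that $Y^n$ converges in $\HH$ to some $Y$. The associated fields $z^n$ converge in $L^2$ to $z=(\bF(Y),u,\bG(u))$. For $k\le n$, Proposition \ref{key}(ii) yields
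\[
\|b_1^n(Y^n,z^n)-b_1(Y,z)\|_\HH\le C2^{-k\varsigma}+\|b_1^k(Y^n,z^n)-b_1^k(Y,z)\|_\HH.
\]
Let $n\to\infty$ and then $k\to\infty$. The left-hand side tends to zero. The other coefficients are Lipschitz, so we can pass to the limit in the equation, and $Y$ solves \eqref{state}.

\textbf{II. Uniqueness.} By \eqref{cauchy} with $k=\infty$, every solution is the limit of $(Y^n)$. Finally, \eqref{mv} gives
\[
Y^{u'}-Y^u=\cS\cB^\sharp(Y^{u'}-Y^u)+\cS\cD^\sharp(u'-u),
\]
and the Lipschitz estimate follows from \eqref{half}.
\end{proof}

\section{Existence and uniqueness of the mean-field backward SPDE with a distributional coefficient}

Let $\phi$ be an eigenfunction of $L$. For $h\in\HH$, the random variable $\int_t^T(h(r),\phi)_D\,dr$ has kernel $\int_{s\vee t}^T(h_s(r),\phi)_D\,dr$. By Hardy's inequality, $\int_0^T\|w(r)\phi\|^2_{L^2(D)}dr<\infty$. The Cauchy--Schwarz inequality therefore extends $h\mapsto\int_t^T(h(r),\phi)_D\,dr$ to a bounded map $\HH_-\to L^2(P)$, uniformly in $t$.

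Given $h\in\HH_-$ and $\zeta\in L^2(\Omega\times D)$, we call $(p,\bq)\in\HH_+\times\KK$ a \emph{weak solution with driver $h$ and terminal value $\zeta$} if, for every eigenfunction $\phi$ and almost every $t$,
\begin{equation}\label{weak}
(p(t),\phi)_D=(\zeta,\phi)_D+\int_t^T(p,L\phi)_D\,dr+\int_t^T(h,\phi)_D\,dr-\int_t^T(\bq,\phi)_D\,dM_r\quad\text{a.s.}
\end{equation}
Equation \eqref{adj} is understood in this sense. In particular, its singular term is the $L^2(P)$ limit of $\int_t^T(\partial_yf_1^n(Y,z)+\partial_yb_1^n(Y,z)p,\phi)_D\,dr$.

\begin{theorem}\label{backward}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $Y$ solve \eqref{state} for some $u\in\HH_\cE$. Then \eqref{adj} has a unique solution $(p,\bq)\in\HH_+\times\KK$. With $\ell$ given by \eqref{ell}, it satisfies
\begin{equation}\label{dual}
\langle(p,\bq),(I-\cB\cS)\Xi\rangle=\langle\ell,\cS\Xi\rangle+\E(\zeta,\cS_T\Xi)_D,\qquad\Xi\in\HH_-\times\KK.
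\end{equation}
\end{theorem}

\begin{proof}
\textbf{I. A given driver.} We claim that \eqref{weak} holds if and only if
\begin{equation}\label{transp}
(p,\bq)=\cS^*h+\cS_T^*\zeta.
\end{equation}
The transposes are taken for the unweighted pairings. By Lemma \ref{smooth} they are bounded operators with values in $\HH_+\times\KK$.

First let $h\in\HH$, and let $\phi$ be a normalized eigenfunction with $L\phi=-\Lambda\phi$. Then \eqref{weak} is the scalar linear BSDE
\[
dp^\phi=\big[\Lambda p^\phi-(h,\phi)_D\big]dt+\bq^\phi\,dM,\qquad p^\phi(T)=(\zeta,\phi)_D.
\]
It has a unique square integrable solution, by martingale representation. For $\Xi\in\HH\times\KK$ of the form $\Xi^0(\omega,t)\phi(x)$, It\^o's product formula gives
\[
\langle h,\cS\Xi\rangle+\E(\zeta,\cS_T\Xi)_D=\E\int_0^T(p^\phi,\bq^\phi)\cdot\Xi^0\,dt.
\]
Thus $(p^\phi,\bq^\phi)$ is the $\phi$-coordinate of \eqref{transp}, and \eqref{transp} satisfies \eqref{weak}. By density and continuity this remains true for $h\in\HH_-$. The difference of two solutions of \eqref{weak} solves the homogeneous scalar BSDEs in every coordinate, so it vanishes. This proves the claim.

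\textbf{II. The adjoint equation.} Since $\partial_yb_1(Y,z)$ is symmetric, the driver of \eqref{adj} equals $\cB^*(p,\bq)+\ell$. By Part I, \eqref{adj} is equivalent to
\[
(I-\cB\cS)^*(p,\bq)=\cS^*\ell+\cS_T^*\zeta,
\]
which is \eqref{dual}. By \eqref{half}, $I-\cB\cS$ is invertible on $\HH_-\times\KK$. Its transpose is therefore invertible on $\HH_+\times\KK$.
\end{proof}

\appendix
\section{Some results on conditional densities}

Here we prove Proposition \ref{key}. There is nothing to prove if $b_1=f_1=0$, so we assume (a)--(d) of Assumption \ref{A2}.

\begin{definition}\label{reg}
Let $0<\tau\le t\wedge1$. A random variable $X$ is \emph{$\tau$-regular at time $t$} if, for every $h\in(0,\tau]$ and $s=t-h$, we can write $X=Z_t$, where $Z_s$ is $\cF_s$-measurable,
\[
dZ_r=a_r\,dr+v_r\,dW_r+\int_{\R^*}j_r(e)\tilde N(dr,de),\qquad s\le r\le t,
\]
and
\[
|v_r|\le C,\qquad|j_r(e)|\le\kappa(e),\qquad|a_r|\le C+R_r,\qquad|v_r-\bar v_r|\le R_r.
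\]
Here the whole process $\bar v$ is $\cF_s$-measurable and $c\le\bar v\le C$. Also $R=R'+R''$ for nonnegative measurable processes satisfying
\[
\E_s[(R_r')^k]\le C_kh^{k/2}\quad(k\ge2),\qquad\E_sR_r''\le Ch^{(3-\rho)/2}.
\]
\end{definition}

This property is preserved, with the same constants, by convex combinations and by decreasing $\tau$. The constants in the next two lemmas depend on $X$, $t$ and $\tau$ only through those in Definition \ref{reg}. Let $\Psi$ be the class of real even Schwartz functions whose Fourier transform has compact support in $\R\setminus\{0\}$.

\begin{lemma}\label{density}
Let $X$ be $\tau$-regular at time $t$, and let $\pi$ be its conditional law given $\cF_{t-\tau}$. Almost surely, $\pi$ has a density bounded by $C\tau^{-1/2}$. For $0<m<2-\rho$ and $\psi\in\Psi$ there are $C,c>0$ such that, almost surely and for all $n\ge0$,
\begin{equation}\label{wavelet}
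\|\pi*\psi_{\eps_n}\|_\infty\le C\big(\eps_n^m\tau^{-1/2}+\eps_n^{-1}e^{-c\tau/\eps_n^2}\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\Gamma\in\cF_{t-\tau}$ with $P(\Gamma)>0$. Write $P_\Gamma,\E_\Gamma$ for probability and expectation given $\Gamma$, and $\pi_\Gamma$ for the law of $X$ under $P_\Gamma$. Put
\[
Q(\eps)=\eps+\sup_{y\in\R}P_\Gamma(|X-y|\le\eps).
\]
Choose $\iota\in(0,1/3]$ with $1-2\iota\ge m$ and $(1-\iota)(3-\rho)\ge1+m$. Fix $\eps\in(0,1]$ and $y_0\in\R$, and use Definition \ref{reg} with $h=\tau\wedge\eps^{2-2\iota}$.

\emph{Step 1: concentration at earlier times.} Given $\cF_r$, the increment of the martingale part of $Z$ over $[r,t]$ has absolute value at most $C\sqrt{t-r}$ with probability at least $1/2$. Moreover,
\[
P_\Gamma\Big(\int_s^tR_r\,dr>\eps\Big)\le Ch^{3/2}/\eps\le C\eps.
\]
Hence, for $l\ge\eps$,
\begin{align*}
P_\Gamma(|Z_r-y_0|\le l)&\le2P_\Gamma\big(|X-y_0|\le2l+C\sqrt{t-r}\big)+C\eps\\
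&\le C\eps^{-1}\big(l+\sqrt{t-r}\big)Q(\eps).
\end{align*}
For $l\ge0$ define
\[
\omega_l(y)=\sup_{|y'-y|\le l}\Big(1+\frac{|y'-y_0|}\eps\Big)^{-2}\le C\sum_{k\ge0}4^{-k}\one_{\{|y-y_0|\le l+2^k\eps\}}.
\]
Summing the preceding bounds and integrating in $r$, we obtain
\begin{equation}\label{conc}
\int_s^te^{-c(t-r)/\eps^2}\,\E_\Gamma\omega_l(Z_r)\,dr\le C\eps(\eps+l)Q(\eps).
\end{equation}

\emph{Step 2: comparison with a Gaussian variable.} Let $U(r,\cdot)$ be the convolution of $\psi((\cdot-y_0)/\eps)$ with the centered Gaussian law of variance $\int_r^t\bar v^2$. This random function is $\cF_s$-measurable and solves $\partial_rU+\frac12\bar v^2U''=0$. The Fourier transform of $\psi$ is supported in an annulus, so every Schwartz seminorm of $\psi$ decays exponentially under the heat flow. Consequently
\[
|\partial_y^iU(r,y)|\le C\eps^{-i}e^{-c(t-r)/\eps^2}\omega_0(y),\qquad i=0,1,2.
\]
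It\^o's formula gives
\begin{align*}
\E_\Gamma\psi\Big(\frac{X-y_0}\eps\Big)={}&\E_\Gamma U(s,Z_s)+\E_\Gamma\int_s^t\Big[a_rU'+\tfrac12(v_r^2-\bar v_r^2)U''\Big](r,Z_r)\,dr\\
&+\E_\Gamma\int_s^t\!\!\int\big[U(r,Z_r+j_r)-U(r,Z_r)-j_rU'(r,Z_r)\big]d\nu\,dr.
\end{align*}
We bound the three terms in absolute value. The first is at most $Ce^{-ch/\eps^2}\le Ce^{-c\tau/\eps^2}+C\eps^{1+m}$.

The integrand of the second is at most $Ce^{-c(t-r)/\eps^2}(\eps^{-1}+\eps^{-2}R_r)\omega_0(Z_r)$. Split according to whether $R'_r\le\eps^{1-2\iota}$, and use $\omega_0\le1$. For $k$ large,
\begin{align*}
\E_\Gamma[R_r\omega_0(Z_r)]&\le\eps^{1-2\iota}\E_\Gamma\omega_0(Z_r)+C_kh^{k/2}\eps^{-(k-1)(1-2\iota)}+Ch^{(3-\rho)/2}\\
&\le\eps^m\E_\Gamma\omega_0(Z_r)+C\eps^{1+m}.
\end{align*}
By \eqref{conc} and $Q(\eps)\ge\eps$, the second term is at most $C\eps^mQ(\eps)$.

The integrand of the third term is at most $Ce^{-c(t-r)/\eps^2}$ times
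\[
(\kappa/\eps)^2\omega_\eps(Z_r)\quad\text{if }\kappa\le\eps,\qquad
\omega_\kappa(Z_r)+(\kappa/\eps)\omega_0(Z_r)\quad\text{if }\kappa>\eps.
\]
By \eqref{conc}, this term is at most $CQ(\eps)\int\min(\kappa^2,\eps\kappa)\,d\nu\le C\eps^{2-\rho}Q(\eps)$. Since $y_0$ is arbitrary, we have shown that
\begin{equation}\label{rec}
\|\pi_\Gamma*\psi_\eps\|_\infty\le C\eps^{m-1}Q(\eps)+C\eps^{-1}e^{-c\tau/\eps^2}.
\end{equation}

\emph{Step 3: induction on the scale.} Put $B_n=1+\|\pi_\Gamma*\chi_{\eps_n}\|_\infty$. The Fej\'er kernel $\mathsf k$ is nonnegative and integrable, is bounded below on $[-1,1]$, and has Fourier transform supported in $[-1,1]$. Thus $\pi_\Gamma*\mathsf k_{\eps_n}=\pi_\Gamma*\chi_{\eps_n}*\mathsf k_{\eps_n}$, which gives $Q(\eps_n)\le C\eps_nB_n$.

The function $\psi=\chi-\chi_2$ belongs to $\Psi$, and $\psi_{\eps_n}=\chi_{\eps_n}-\chi_{\eps_{n-1}}$. From \eqref{rec} and $Q(\eps_n)\le Q(\eps_{n-1})$ we get
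\[
B_n\le(1+C\eps_n^m)B_{n-1}+C\eps_n^{-1}e^{-c\tau/\eps_n^2}.
\]
Now $B_0\le C$, $\sum_n\eps_n^m<\infty$ and $\sum_n\eps_n^{-1}e^{-c\tau/\eps_n^2}\le C\tau^{-1/2}$. Hence $\sup_nB_n\le C\tau^{-1/2}$. Inserting this into \eqref{rec} proves \eqref{wavelet} for $\pi_\Gamma$ and every $\psi\in\Psi$.

These bounds are uniform in $\Gamma$, and $\pi_\Gamma=\E_\Gamma\pi$. They therefore hold almost surely for $\pi*\chi_{\eps_n}(y)$ and $\pi*\psi_{\eps_n}(y)$ at all rational $y$, and by continuity at all $y$. Since $\pi*\chi_{\eps_n}\to\pi$ in the sense of distributions, the density bound follows.
\end{proof}

As $\rho<1+\alpha$, we can fix $m\in(1-\alpha,2-\rho)$. We then choose $\mu<1/2$ close to $1/2$ and a new, small $\iota>0$ such that
\[
\varsigma:=\min\big\{\alpha/4-1+2\mu(1-\iota),\ \alpha+m-2+2\mu\big\}>0.
\]
Note that $\mu>1/4$ and $\varsigma<\alpha/4$. Writing $\|\cdot\|_k$ for the norm of $L^k(P)$, put
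\[
|\xi|_*=\tau^{-\mu}\|\xi\|_2+\sup_{0<h\le\tau}h^{-\mu}\|\xi-\E_{t-h}\xi\|_2.
\]

\begin{lemma}\label{bilinear}
Let $X$ be $\tau$-regular at time $t$. Let $\varphi$ be an $\cF_{t-\tau}$-measurable random Borel function with $|\varphi|\le K$ and $[\varphi]_\alpha\le K$. For $n\ge1$ put $\Delta_n=(\varphi^n-\varphi^{n-1})'(X)$. Then, for $\xi,\eta\in L^2(P)$,
\[
|\E[\Delta_n\xi\eta]|\le C2^{-n\varsigma}|\xi|_*|\eta|_*,\qquad
|\E[\Delta_n\xi]|\le C2^{-n\varsigma}\tau^{-1/8}|\xi|_*.
\]
\end{lemma}

\begin{proof}
We may assume $|\xi|_*=|\eta|_*=1$. Write $\eps=\eps_n$ and $\varphi_n=(\varphi^n-\varphi^{n-1})'$. This function is the convolution of $\varphi$ with $\eps^{-1}(\psi')_\eps$, where $\psi=\chi-\chi_2$. Since $\int\psi'=0$ and $\int|\varphi(y+h)-\varphi(y)|dy\le C(|h|^\alpha+|h|)$ for all $h$,
\[
\sup_\R|\varphi_n|\le C\eps^{-1},\qquad\int_\R|\varphi_n|\,dy\le C\eps^{\alpha-1}.
\]
Also $\varphi_n=\varphi_n*\tilde\psi_\eps$ for a fixed $\tilde\psi\in\Psi$ whose Fourier transform equals $1$ on the support of that of $\psi$. Put $h_i=2^{-i}\tau$. Lemma \ref{density}, with $h_i$ in place of $\tau$, gives
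\begin{align}
\E_{t-h_i}[\Delta_n^2]&\le C\eps^{\alpha-2}h_i^{-1/2}&&\text{for all }i\ge0,\label{D2}\\
|\E_{t-h_i}\Delta_n|&\le C\eps^{\alpha-1+m}h_i^{-1/2}&&\text{if }h_i\ge\eps^{2-2\iota}.\label{D1}
\end{align}

Let $\xi^i=\E_{t-h_i}\xi$ for $i\ge0$ and $\xi^{-1}=0$, and define $\eta^i$ likewise. Then $\|\xi^i-\xi^{i-1}\|_2\le Ch_i^\mu$ for $i\ge0$, and $\xi^i\to\xi$ in $L^2(P)$. By \eqref{D2} and $\mu>1/4$,
\begin{equation}\label{trace}
\|\Delta_n\xi\|_2+\sup_i\|\Delta_n\xi^i\|_2\le C\eps^{\alpha/2-1}\sum_{i\ge0}h_i^{\mu-1/4}\le C\eps^{\alpha/2-1}.
\end{equation}
The same holds for $\eta$.

Let $I$ be the largest $i\ge0$ with $h_i\ge\eps^{2-2\iota}$, and let $I=-1$ if there is none. In either case
\begin{equation}\label{tail}
\|\xi-\xi^I\|_2+\|\eta-\eta^I\|_2\le C\eps^{2\mu(1-\iota)}.
\end{equation}
Decompose
\[
\xi\eta=\xi(\eta-\eta^I)+\eta^I(\xi-\xi^I)+\sum_{i=0}^I\big(\xi^i\eta^i-\xi^{i-1}\eta^{i-1}\big).
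\]
By \eqref{trace} and \eqref{tail}, the first two terms contribute at most $C\eps^{\alpha/2-1+2\mu(1-\iota)}\le C\eps^\varsigma$ to $|\E[\Delta_n\xi\eta]|$. The $i$th summand is $\cF_{t-h_i}$-measurable and has $L^1(P)$ norm at most $Ch_i^\mu$. By \eqref{D1}, the sum contributes at most
\[
C\eps^{\alpha-1+m}\sum_{i=0}^Ih_i^{\mu-1/2}\le C\eps^{\alpha+m-2+2\mu}\le C\eps^\varsigma.
\]
This proves the first inequality.

For the second, write $\xi=(\xi-\xi^I)+\sum_{i=0}^I(\xi^i-\xi^{i-1})$. The sum is estimated as above. For the first term use \eqref{tail} together with
\[
\|\Delta_n\|_2^2\le C\min\big(\eps^{-2},\eps^{\alpha-2}\tau^{-1/2}\big)\le C\eps^{\alpha/2-2}\tau^{-1/4}.\qedhere
\]
\end{proof}

It remains to apply these lemmas to the SPDE. Put
\[
\tau(t,x)=\min\{t,\ \delta,\ c_0\dd(x)^2,\ 1\}.
\]

\begin{lemma}\label{statesreg}
Let $Y$ be a state. For almost every $(t,x)$, the variable $Y(t,x)$ is $\tau(t,x)$-regular at time $t$. The constants do not depend on $(t,x)$, on the control, or on the index $n\le\infty$ of the drift.
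\end{lemma}

\begin{proof}
Write $b_r$ and $\Sigma_r=(\sigma_r,\theta_r)$ for the coefficients along $Y$ at time $r$. By the ordinary and stochastic Fubini theorems, for almost every $(t,x)$,
\begin{equation}\label{point}
Y(t,x)=y^0(t,x)+\int_0^tS_{t-r}b_r(x)\,dr+\int_0^tS_{t-r}\Sigma_r(x)\,dM_r\quad\text{a.s.}
\end{equation}
Fix such a point, $h\le\tau(t,x)$ and $s=t-h$. For each $\omega$ let $\bar Y\in C([s,t];L^2(D))$ solve the Lipschitz equation
\[
\bar Y(r)=y^0(r)+S_{r-s}\big(Y(s)-y^0(s)\big)+\int_s^rS_{r-r'}\bar b_{r'}\,dr',\qquad\bar b_r=\bar b(r,\cdot,\bar Y(r),z(r)).
\]
Here $z$ is the field associated with $Y$. Put $\bar\sigma_r=\sigma(r,\cdot,\bar Y(r),z(r))$. The fields $\bF(Y)$ and $\bG(u)$ are deterministic. By (d), either $u$ is $\cF_s$-measurable on $[s,t]$, or it does not appear in $\bar b$ and $\sigma$. Hence $\bar Y$, $\bar b_r$ and $\bar\sigma_r$ are $\cF_s$-measurable on $[s,t]$. Define
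\begin{gather*}
a_r=S_{t-r}(b_r-\bar b_r)(x),\qquad v_r=S_{t-r}\sigma_r(x),\qquad\bar v_r=S_{t-r}\bar\sigma_r(x),\\
j_r(e)=S_{t-r}\theta_r(\cdot,e)(x),\qquad\varrho_r=S_{t-r}|Y(r)-\bar Y(r)|(x).
\end{gather*}
By positivity of the kernel and \eqref{S2}, we have $|v_r|\le K$, $|j_r|\le\kappa$ and $1/(2K)\le\bar v_r\le K$. Since $|b_r-\bar b_r|\le C+K|Y(r)-\bar Y(r)|$, we also have
\[
|a_r|\le C+K\varrho_r,\qquad|v_r-\bar v_r|\le K\varrho_r.
\]

To estimate $\varrho$, split $\int_s^rS_{r-r'}\Sigma_{r'}\,dM_{r'}=O'_r+O''_r$, where $O''$ contains the compensated jumps with $\kappa(e)>\sqrt h$. We use the Burkholder--Davis--Gundy inequality and Kunita's inequality \cite[Theorem 4.4.23]{App}, which states that for $k\ge2$
\[
\E\Big|\iint j\,d\tilde N\Big|^k\le C_k\E\Big(\iint j^2\,d\nu\,dr\Big)^{k/2}+C_k\E\iint|j|^k\,d\nu\,dr.
\]
At almost every point of $D$ they give
\[
\E_s|O'_r|^k\le C_kh^{k/2}+C_kh\int_{\{\kappa\le\sqrt h\}}\kappa^k\,d\nu\le C_kh^{k/2}.
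\]
Bounding the large jumps and their compensator separately gives
\[
\E_s|O_r''|\le2h\int_{\{\kappa>\sqrt h\}}\kappa\,d\nu\le Ch^{(3-\rho)/2}.
\]
By Jensen's inequality, the same bounds hold for $o'_r=Ch+S_{t-r}|O'_r|(x)$ and $o''_r=S_{t-r}|O''_r|(x)$, respectively. Subtracting the equations for $Y$ and $\bar Y$ and using the semigroup property, we get
\[
\varrho_r\le o'_r+o''_r+K\int_s^r\varrho_{r'}\,dr'.
\]
The kernel bound makes $\varrho$ locally bounded on $[s,t)$. Gronwall's lemma then gives $K\varrho_r\le R_r'+R_r''$, where $R'_r=Ko'_r+C\int_s^ro'$ and $R''_r=Ko''_r+C\int_s^ro''$. These processes have the required moments.

Finally, let $Z_s$ be the sum of $y^0(t,x)$, the parts over $[0,s]$ of the integrals in \eqref{point}, and $\int_s^tS_{t-r}\bar b_r(x)\,dr$. It is $\cF_s$-measurable, and \eqref{point} becomes the representation in Definition \ref{reg}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
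By Lemma \ref{statesreg}, $X(t,x)$ is $\tau$-regular for almost every $(t,x)$, with $\tau=\tau(t,x)$. By (d), the random function $\varphi(t,x,\cdot,z(t,x))$ is $\cF_{t-\tau}$-measurable. So Lemma \ref{bilinear} applies, with $\Delta_n=V^n-V^{n-1}$.

For $0\le s<t$ we have $\tau^{-\mu}\le Cw(t,x)\le Cw(t-s,x)$. Moreover,
\[
h^{-2\mu}\|\xi(t,x)-\E_{t-h}\xi(t,x)\|_2^2=h^{-2\mu}\,\E\int_{t-h}^t|\xi_s(t,x)|^2ds\le\E\int_0^t(t-s)^{-2\mu}|\xi_s(t,x)|^2ds.
\]
Hence $|\xi(t,x)|_*^2$ is at most a constant times the bracket in the definition \eqref{norm} of $\|\xi\|_+^2$. Since $D$ is Lipschitz, $\tau^{-1/4}$ is integrable on $[0,T]\times D$. Integrating the inequalities of Lemma \ref{bilinear} against $e^{-2\lambda t}dx\,dt$ and using duality, we obtain
\[
\|(V^n-V^{n-1})\xi\|_-\le C2^{-n\varsigma}\|\xi\|_+,\qquad\|V^n-V^{n-1}\|_-\le C2^{-n\varsigma}.
\]
The field $V^0$ is bounded, so summation proves (i).

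For (ii), note that $|\varphi^n-\varphi|\le C$ and $\int_\R|\varphi^n-\varphi|\,dy\le C\eps_n^\alpha$. The density bound in Lemma \ref{density} gives
\[
\E|\varphi^n(X,z)-\varphi(X,z)|^2\le C\min\big(1,\eps_n^\alpha\tau^{-1/2}\big)\le C\eps_n^{\alpha/2}\tau^{-1/4},
\]
and we integrate in $(t,x)$. This argument uses only that
\[
P\big(\Gamma\cap\{y_1<X(t,x)<y_2\}\big)\le C\tau^{-1/2}(y_2-y_1)P(\Gamma),\qquad\Gamma\in\cF_{t-\tau},\quad y_1<y_2.
\]
That bound is preserved under convergence in probability. Hence (ii) also holds for limits in $\HH$ of states.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABGS} L. Anzeletti, O. Butkovsky, M. Gerencs\'er and A. Shaposhnikov, Uniqueness for stochastic differential equations in Hilbert spaces with irregular drift, arXiv:2512.25003.

\bibitem{App} D. Applebaum, \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed., Cambridge University Press, 2009.

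\bibitem{BK} D. Ba\~nos and P. Kr\"uhner, H\"older continuous densities of solutions of SDEs with measurable and path dependent drift coefficients, arXiv:1604.08181.

\bibitem{BLKM} A. M. Bogso, R. Likibi Pellat, W. Kuissi Kamdem and O. Menoukeu Pamen, Stochastic optimal control for systems with drifts of bounded variation: a maximum principle approach, arXiv:2505.09309.

\bibitem{CH} R. Catellier and F. A. Harang, Pathwise regularization of the stochastic heat equation with multiplicative noise through irregular perturbation, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 59 (2023).

\bibitem{DHL} K. Dareiotis, T. Holland and K. L\^e, Regularisation by multiplicative noise for reaction-diffusion equations, arXiv:2409.11130.

\bibitem{DR} A. Debussche and M. Romito, Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise, \emph{Probab. Theory Related Fields} 158 (2014), 575--596.

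\bibitem{DOS} R. Dumitrescu, B. {\O}ksendal and A. Sulem, Stochastic control for mean-field stochastic partial differential equations with jumps, \emph{J. Optim. Theory Appl.} 176 (2018), 559--584. Preprint (2017): Stochastic control of mean-field SPDEs with jumps.

\bibitem{FP} N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, \emph{Bernoulli} 16 (2010), 343--360.

\bibitem{GP} I. Gy\"ongy and \'E. Pardoux, On the regularization effect of space-time white noise on quasi-linear parabolic partial differential equations, \emph{Probab. Theory Related Fields} 97 (1993), 211--229.

\bibitem{KBMS} E. F. Kameh, A.-M. Bogso, O. Menoukeu Pamen and F. C. Shu, Stochastic optimal control for jump diffusion models with singular drifts, arXiv:2605.06176.

\bibitem{Le} K. L\^e, A stochastic sewing lemma and applications, \emph{Electron. J. Probab.} 25 (2020), paper 38.

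\bibitem{MT} O. Menoukeu-Pamen and L. Tangpi, Maximum principle for stochastic control of SDEs with measurable drifts, arXiv:2101.06205.

\bibitem{Rom} M. Romito, A simple method for the existence of a density for stochastic evolutions with rough coefficients, arXiv:1707.05042.

\bibitem{SS} J. B. Spille and W. Stannat, Pontryagin maximum principle for McKean--Vlasov stochastic reaction-diffusion equations, preprint, 2025.

\bibitem{TMW} M. Tang, Q. Meng and M. Wang, Forward and backward mean-field stochastic partial differential equation and optimal control, \emph{Chinese Ann. Math. Ser. B} 40 (2019).

\end{thebibliography}

\end{document}
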